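# The Price of Local Projection in Minimax Fair Optimization over Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In HierMinimax, an algorithm for minimax fair optimization over client-edge-cloud networks, clients take projected gradient steps and servers average the results. We determine what any method built from these two operations can achieve in $K$ edge-cloud rounds, with arbitrary weights, step sizes, and amounts of local work. Suppose that gradients and loss values are exact, and that the losses are $L$-smooth with gradient dissimilarity $\Psi$. For convex losses on a domain of diameter $R$, the optimal worst-case duality gap is $\Theta(R\sqrt{\Psi/K})$. For non-convex losses with initial gap $\Delta$, the optimal worst-case squared gradient norm of the Moreau envelope is $\Theta(\min\{\Psi,L\Delta,\sqrt{\Psi L\Delta/K}\})$. Both lower bounds use two edge areas and hold even if the cloud knows the losses. The convex lower bound also holds on $\ell_q$ balls of suitably high dimension for every $q\ne2$, using $2K$ areas when $q=\infty$. On Euclidean balls, suitable weights and step sizes give optimality gap $O(\log K/K)$. It follows that the published convex bound for HierMinimax is false as stated. We prove that its advertised rate $O(K^{-1/2})$ holds with other step sizes, so this rate is optimal in the class.

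**CCS CONCEPTS:** • Computing methodologies → Distributed algorithms; • Theory of computation → Mathematical optimization.

**KEYWORDS:** Minimax optimization, hierarchical networks, constrained federated learning, lower bounds

## 1 INTRODUCTION

Federated learning (FL) saves communication by letting clients train for many steps before their models are averaged [14]. In a *client-edge-cloud* network, models are averaged frequently within each edge area and rarely across areas [13]. To protect the worst-off areas, one can use the minimax objective of [15]:

$$\min_{w\in\mathcal W}\Phi(w),\qquad \Phi(w)=\max_{p\in\mathcal P}F(w,p),\qquad F(w,p)=\sum_{e\in\mathcal E}p_ef_e(w). \tag{1}$$

Here $f_e$ is the loss of edge area $e$, the model set $\mathcal W$ is compact and convex, and $\mathcal P$ is a compact convex set of probability vectors.

Xu, Wang, Liang, Boudreau, and Sokun [22] proposed HierMinimax for this problem. In its first phase, clients take projected stochastic gradient steps, and the servers average their models. In its second phase, the cloud updates $p$ from loss estimates. For $T$ local steps and $K=T^{1-\alpha}$ edge-cloud rounds, they state the rate $O(K^{-1/2})$ for convex losses and $O(K^{-1/4})$ for non-convex losses.

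These rates appear to leave much room for improvement. One could remove the sampling noise, use a better weight rule, or tune the step sizes. Without constraints and noise, federated averaging with fixed weights already attains $O(K^{-2/3})$ in both cases [11, 20].

We show that the projections at the clients limit all such improvements. A lower bound of this kind faces two difficulties. 1) Adaptive weights and step sizes might cancel the bias of local training, so exhibiting a biased fixed point is not enough. 2) Local work is unlimited, so a client might traverse a long non-convex chain in one round. Our contributions are as follows.

- We define *project-and-average methods* through the set of models reachable in $K$ rounds by exact projected gradient steps and convex combinations. The class allows every weight rule and step-size schedule. It excludes server extrapolation, control variates, and dual averaging.
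- For this class, we prove the lower bound $\Omega(R\sqrt{\Psi/K})$ for convex losses and $\Omega(\min\{\Psi,L\Delta,\sqrt{\Psi L\Delta/K}\})$ for non-convex losses. Thus an $\epsilon$-stationary point requires $\Omega(\epsilon^{-4})$ rounds even without noise. With exact gradients and losses, we match both bounds up to universal constants.
- For convex losses in unrestricted dimension, we show that $q=2$ is the only $q\in[1,\infty]$ for which the class can beat optimality gap $K^{-1/2}$ on $\ell_q$ balls.
- We give a counterexample to Theorem 1 of [22], and prove the rate $O(K^{-1/2})$ for HierMinimax with convex losses, noise, and independent edge sampling.

Section 2 reviews related work, and Section 3 defines the class. Section 4 gives the hard instances and a matching algorithm, which Section 5 analyzes. Section 6 returns to HierMinimax, and Section 7 concludes.

## 2 RELATED WORK

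Table 1 compares our bounds with the closest earlier ones.

**Table 1: Error after $K$ rounds of local steps and averaging. The row for [22] allows noise, and the others assume exact oracles. The non-convex error is a squared gradient norm.**

| Reference | Model set | Weights | Convex loss | Non-convex loss |
|---|---|---|---|---|
| [11, 20] | $\mathbb R^d$ | fixed | $O(K^{-2/3})$ | $O(K^{-2/3})$ |
| [8, 20], constant step size | $\mathbb R^d$ | fixed | $\Omega(K^{-2/3})$ | N/A |
| [22], as stated | compact convex | gradient ascent | $O(K^{-1/2})$ | $O(K^{-1/4})$ |
| Theorems 1 and 2 | compact convex | arbitrary | $\Theta(K^{-1/2})$ | $\Theta(K^{-1/2})$ |
| Theorem 3(a) | $\ell_q$ balls, $q\ne2$ | arbitrary | $\Omega(K^{-1/2})$ | N/A |
| Theorem 3(b) | Euclidean balls | adaptive | $O(\log K/K)$ | N/A |

### 2.1 Local Updates and Constraints

The closest work is that of Yuan, Zaheer, and Reddi [23], who identified the "curse of primal averaging." They observed that averaging moves client solutions off the boundary and destroys sparsity, and they proposed dual averaging to avoid this. We give the exact worst-case round complexity of primal averaging under constraints.

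The lower bounds for federated averaging in [8, 20] concern unconstrained problems with a constant step size, and they measure dissimilarity at the optimum. The strongly convex lower bound of [10] allows varying step sizes but assumes non-adaptive weights. Our lower bounds hold under uniformly bounded dissimilarity, with no restriction on either choice.

Our convex instance is inspired by the slow convergence of alternating projections at small angles [5]. For Euclidean balls we use two known ideas: comparison with a point in a shrunken domain, as in [7], and fast convergence on curved sets [12].

### 2.2 Minimax Optimization

Minimax FL was introduced in [15] and combined with local updates in DRFA [4]. The recent method of [1] improves the dependence on the number of workers and has non-convex rate $O(K^{-1/4})$.

For general nonconvex-concave problems, the known oracle lower bounds are $\Omega(\epsilon^{-3})$ without noise [18, 21] and $\Omega(\epsilon^{-6})$ with noise [19, 21]. They apply to wider classes of algorithms than ours. Our $\Omega(\epsilon^{-4})$ bound uses no noise and holds even when $\mathcal P$ is a single point.

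A restriction on the method is necessary for our bounds. A cloud that collects exact gradients and solves constrained subproblems can minimize a maximum of smooth losses at rate $O(K^{-2})$ in the convex case [17] and $O(K^{-1})$ in the non-convex case [6].

Our non-convex instance builds on zero-chains [2], with product weights of the kind also used in [19]. The new ingredient is a coupling to the constraint that makes each link cost many rounds. Our matching algorithm is a local-step version of gradient descent with a max-oracle [9], analyzed with the Moreau envelope as in [3].

## 3 PROJECT-AND-AVERAGE METHODS OVER CLIENT-EDGE-CLOUD ARCHITECTURE

As in [22], all clients in area $e$ have the same loss $f_e$. Gradients are exact unless stated otherwise. A *local step* of area $e$ is the map

$$z\mapsto\Pi_{\mathcal W}\big(z-\eta\nabla f_e(z)\big), \tag{2}$$

where $\Pi_{\mathcal W}$ is the Euclidean projection and $\eta\ge0$ is arbitrary.

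For $\mathcal A\subseteq\mathcal W$, let $\mathrm{Loc}_e(\mathcal A)$ be the smallest convex set that contains $\mathcal A$ and is closed under all local steps of area $e$. It contains everything that the area can produce from $\mathcal A$ by local steps and client-edge aggregations. Define

$$\mathcal A_0=\{w^{(0)}\},\qquad \mathcal A_{k+1}=\mathrm{conv}\bigcup_{e\in\mathcal E}\mathrm{Loc}_e(\mathcal A_k). \tag{3}$$

A *$K$-round project-and-average method* is any procedure whose output model lies in $\mathcal A_K$.

Such a method may be randomized, keep all past models, and use different step sizes at different clients. It may aggregate with weights outside $\mathcal P$, and it may make all these choices with full knowledge of the losses. With exact gradients, the class contains HierMinimax, including its checkpoints and time-averaged output. It also contains DRFA and federated averaging with projected local steps.

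## 4 HARD INSTANCES AND A MATCHING ALGORITHM

Both hard instances have two areas, labeled $+$ and $-$. The set $\mathcal P$ may be any weight set containing $(1/2,1/2)$.

### 4.1 The Funnel

Write points of $\mathbb R^2$ as $(y,u)$. A compact convex set $\mathcal C\subseteq\{|y|\le b,\ u\ge0\}$ is an *$(s,b,U)$-funnel* if it contains $(0,0)$ and $(0,U)$, and both directions $(\pm s,1)$ are feasible at each of its points with $u<U$. A direction is feasible if a sufficiently short step along it stays in $\mathcal C$. The basic example, with $b=sU$, is the triangle

$$\mathcal T_{s,U}=\{(y,u):|y|\le su,\ u\le U\}.$$

For $g>0$, the *funnel instance* has $\mathcal W=\mathcal C$, $w^{(0)}=(0,U)$, and

$$f_\pm(y,u)=\pm gy+sgu. \tag{4}$$

Both areas benefit from decreasing $u$, but they pull $y$ in opposite directions. A client soon reaches a wall, and the wall cancels its further progress in $u$. Only the other area can move the model off that wall.

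### 4.2 The Gated Chain

Let $\theta(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. For $x\in[0,2]^n$, put $\theta_j=\theta(x_j-1)$ and define

$$H(x)=\sum_{j=1}^nx_j(1-\theta_j)\prod_{i<j}\theta_i,\qquad \psi(u,x)=u-2\|x\|^2-\big(1-\theta(2u)\big)H(x).$$

For an integer $B\ge1$, let $s=1/\sqrt{8B}$ and $g=22/s$. The *chain instance* has $w^{(0)}=0$ and

$$\mathcal W=\mathcal T_{s,2}\times[0,2]^n,\qquad f_\pm(y,u,x)=\pm gy+\psi(u,x). \tag{5}$$

Coordinate $x_{j+1}$ can leave zero only at a point where $x_j>1$ and $u<1/2$. However, a client that trains long enough to advance $x_j$ also slides up a wall of the funnel. This increases $u$ and closes the gate to $x_{j+1}$.

### 4.3 Best-Response Weights

Algorithm 1 keeps the local steps and the averaging, and replaces gradient ascent on $p$ by a best response. Like HierMinimax, it uses one exchange of models and one exchange of loss values per round.

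**Algorithm 1** Projected local steps with best-response weights

1. Choose $h>0$ and an integer $\tau\ge\max\{1,Lh\}$. Set $\eta=h/\tau$.
2. For each round $k=0,1,\ldots$:
   - The areas report $f_e(w^{(k)})$. The cloud picks $p^{(k)}\in\arg\max_{p\in\mathcal P}F(w^{(k)},p)$.
   - Each area $e$ takes $\tau$ steps (2) from $w^{(k)}$ and returns the result $z_e^{(k)}$.
   - The cloud sets $w^{(k+1)}=\sum_ep_e^{(k)}z_e^{(k)}$.

## 5 CONVERGENCE ANALYSIS

We use three of the assumptions of [22], with positive constants $R$, $L$, and $\Psi$. Write $\Phi^*=\min_{\mathcal W}\Phi$. The proofs are in the appendices, and Appendix A collects their prerequisites.

**Assumption 1 (Bounded Domain).** *The set $\mathcal W$ has Euclidean diameter $R$.*

**Assumption 2 (Smoothness).** *Each $\nabla f_e$ is $L$-Lipschitz on $\mathcal W$.*

**Assumption 3 (Bounded Gradient Dissimilarity).** *For all $w\in\mathcal W$, $p\in\mathcal P$, and $e\in\mathcal E$, we have $\sum_jp_j\|\nabla f_e(w)-\nabla f_j(w)\|^2\le\Psi$.*

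The first lemma bounds the local progress in terms of the global progress and $\Psi$. It lets our upper bounds avoid any dependence on the size of the gradients.

**Lemma 1 (One Round of Algorithm 1).** *Let $\rho=0$ if the losses are convex, and $\rho=L$ in general. Suppose that $\rho h\le1/4$, and put $D_k=\sum_ep_e^{(k)}\big(f_e(w^{(k)})-f_e(z_e^{(k)})\big)$. For every $v\in\mathcal W$,*

$$\|w^{(k+1)}-v\|^2\le(1+2\rho h)\|w^{(k)}-v\|^2-2h\big(\Phi(w^{(k)})-F(v,p^{(k)})\big)+3hD_k, \tag{6}$$

$$D_k\le2\big(\Phi(w^{(k)})-\Phi(w^{(k+1)})\big)+4h\Psi. \tag{7}$$

*Proof.* See Appendix B. □

### 5.1 Convex Loss

The duality gap of $(\hat w,\hat p)\in\mathcal W\times\mathcal P$ is $\Phi(\hat w)-\min_{v\in\mathcal W}F(v,\hat p)$. It is at least the optimality gap $\Phi(\hat w)-\Phi^*$, so we state lower bounds for the latter.

**Lemma 2 (Progress in a Funnel).** *In the funnel instance, $u\ge U-2sbk$ on $\mathcal A_k$. Hence $\Phi-\Phi^*\ge sg(U-2sbk)$ on $\mathcal A_k$.*

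*Proof.* See Appendix C. □

**Theorem 1.** *Let $K\ge1$.*

*(a) For all $R,\Psi>0$, there is an instance with two linear losses on a triangle, satisfying Assumptions 1–3, such that*

$$\Phi(w)-\Phi^*\ge\frac R9\sqrt{\frac\Psi K}\qquad\text{for all }w\in\mathcal A_K.$$

*This holds for every $\mathcal P$ containing the uniform weights.*

*(b) For convex losses under Assumptions 1–3, run Algorithm 1 with $h=R/(2\sqrt{\Psi K})$. The average of $(w^{(k)},p^{(k)})$ over $k=1,\ldots,K$ has duality gap at most $10R\sqrt{\Psi/K}$.*

*Proof.* Part (a) applies Lemma 2 to a triangle of slope $1/(2\sqrt K)$. Part (b) sums the inequalities of Lemma 1. Details are in Appendix C. □

Neither bound involves $L$. Thus a small smoothness constant does not reduce the worst-case number of rounds.

### 5.2 Non-convex Loss

Following [22], we measure stationarity by the gradient of the Moreau envelope

$$\Phi_{1/2L}(w)=\min_{v\in\mathcal W}\big\{\Phi(v)+L\|v-w\|^2\big\}.$$

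A point is $\epsilon$-stationary if this gradient has norm at most $\epsilon$.

**Lemma 3 (Progress in the Chain).** *There is a universal constant $L_0\ge1$ such that the chain instance has the following properties.*

*(a) Both losses are $L_0$-smooth, and $\Phi(0)-\Phi^*\le10n$.*

*(b) Every point of $\mathcal A_{(n-1)B}$ has $x_n=0$.*

*(c) Every $w\in\mathcal W$ with $x_n=0$ has $\|\nabla\Phi_{1/2L'}(w)\|\ge1/2$ for all $L'\ge L_0$.*

*Proof.* See Appendix D. □

**Theorem 2.** *Let $K\ge1$ and $L,\Delta,\Psi>0$, and put*

$$M=\min\Big\{\Psi,\ L\Delta,\ \sqrt{\Psi L\Delta/K}\Big\}.$$

*(a) There is a two-area instance satisfying Assumptions 1–3, with $R=O(\sqrt{\Delta/L})$ and $\Phi(w^{(0)})-\Phi^*\le\Delta$, such that*

$$\|\nabla\Phi_{1/2L}(w)\|^2\ge cM\qquad\text{for all }w\in\mathcal A_K.$$

*Here $c>0$ is universal, and $\mathcal P$ is any weight set containing the uniform weights.*

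*(b) Under Assumptions 1–3 and $\Phi(w^{(0)})-\Phi^*\le\Delta$, some $w\in\mathcal A_K$ has $\|\nabla\Phi_{1/2L}(w)\|^2\le52M$. When $K\ge L\Delta/\Psi$, Algorithm 1 with $h=\frac14\sqrt{\Delta/(L\Psi K)}$ satisfies*

$$\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi_{1/2L}(w^{(k)})\|^2\le52\sqrt{\frac{\Psi L\Delta}K}.$$

*Proof.* Part (a) rescales the chain. In part (b), the three terms of $M$ are attained by one long local run, the initial model, and Algorithm 1, respectively. Details are in Appendix D. □

For $\epsilon^2$ below a small constant multiple of $\min\{\Psi,L\Delta\}$, the round complexity of the class is therefore $\Theta(\Psi L\Delta/\epsilon^4)$.

The instance in (a) has gradients of norm $O(\sqrt\Psi+\sqrt{L\Delta})$ and loss values of size $O(\Delta)$. Hence the other constants assumed in [22], including the joint smoothness constant of $F$, stay bounded as $K$ grows. By Lemma 3(c), the lower bound persists if the envelope is defined with a larger constant than $L$.

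### 5.3 The Shape of the Model Set

The triangle in Theorem 1 is thin, but thin sections occur in standard constraint sets.

**Theorem 3.** *(a) Let $q\in[1,\infty]$ with $q\ne2$. There is $c_q>0$ with the following property. For all $K\ge1$ and $R,\Psi>0$, some instance with affine losses on an $\ell_q$ ball satisfies Assumptions 1–3 and has*

$$\Phi(w)-\Phi^*\ge c_qR\sqrt{\Psi/K}\qquad\text{for all }w\in\mathcal A_K.$$

*For $q<\infty$, it has two areas and dimension $1+\lceil(16K)^{q/|q-2|}\rceil$. For $q=\infty$, it has $2K$ areas and dimension $2K$. Any $\mathcal P$ containing the uniform weights may be used.*

*(b) Let $\mathcal W$ be a Euclidean ball. Suppose that the losses are convex, satisfy Assumptions 1–3, and have gradients of norm at most $G$. If $\epsilon>0$ and*

$$K>\max\left\{\frac{LR^2}{2\epsilon},\ \Big(1+\frac{2R\sqrt\Psi}\epsilon\Big)\log\Big(2+\frac{GR}\epsilon\Big)\right\},$$

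*then some $w\in\mathcal A_K$ has $\Phi(w)-\Phi^*\le2\epsilon$.*

*Proof.* See Appendix E. □

Part (b) gives optimality gap $O(\log K/K)$ for every $\mathcal P$ and in every dimension. Its method takes one local step per round, with a constant step size that depends on the instance. Its weights solve a fixed-point equation. If $\mathcal P$ is a single point, it is ordinary projected federated averaging.

## 6 CONSEQUENCES FOR HIERMINIMAX

HierMinimax takes $\tau_1$ local steps per client-edge aggregation and $\tau_2$ such aggregations per round, so $T=K\tau_1\tau_2$. Its step sizes are $\eta_w$ for the model and $\eta_p$ for the weights. Put $h=\eta_w\tau_1\tau_2$ and $\gamma=\eta_p\tau_1\tau_2$. Its output $\hat w$ averages all client iterates, and $\hat p$ averages the weight vectors.

With all other constants bounded, Theorem 1 of [22] bounds the expected duality gap by

$$O\Big(\frac1{\gamma K}+\gamma(G_p^2+\sigma_p^2)+\frac1{hK}+\eta_w+h^2\Big). \tag{8}$$

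Here $G_p$ bounds the norm of the loss vector, and $\sigma_p^2$ bounds the variance of its estimate.

**Corollary 1.** *Theorem 1 of [22] is false as stated.*

*Proof.* Take the instance of our Theorem 1(a) with $R=\Psi=1$ and exact oracles. Its gradient norms and joint smoothness constant are at most $1$. Its losses satisfy $|f_\pm|\le2sgU=O(K^{-1/2})$, so we may take $G_p,\sigma_p=O(K^{-1/2})$, including any variance from edge sampling.

Choose $\tau_1=1$, $\tau_2=K$, $\eta_w=K^{-4/3}$, and $\eta_p=1/K$. Then $h=K^{-1/3}$ and $\gamma=1$, and the step-size condition of [22, Lemma 1] holds for large $K$. The bound (8) is $O(K^{-2/3})$. But $\hat w\in\mathcal A_K$, so every run has gap at least $1/(9\sqrt K)$. □

One step that fails is inequality (a) in [22, Eq. (17)], which treats an average of projections as the projection of an average. For example, two clients at $0\in[0,1]$ with gradients $\pm1$ have average gradient zero, but their average moves to $\eta_w/2$ for $\eta_w\le1$.

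The advertised convex rate can nevertheless be recovered. Let $R_{\mathcal P}$ be the diameter of $\mathcal P$.

**Theorem 4.** *Run HierMinimax on convex losses under Assumption 1, drawing the edge servers of its first phase independently from $p^{(k)}$. Suppose that the stochastic gradients are conditionally unbiased, with second moment at most $G^2$. Suppose also that the second phase gives a conditionally unbiased estimate of the loss vector at the checkpoint, with second moment at most $V^2$. With $h=R/(3G\sqrt K)$ and $\gamma=R_{\mathcal P}/(V\sqrt K)$, the expected duality gap is at most*

$$\frac{4RG+2R_{\mathcal P}V}{\sqrt K}.$$

*Proof.* See Appendix F. □

For $K=T^{1-\alpha}$, the convex trade-off $T^{-(1-\alpha)/2}$ is thus attained by HierMinimax, and no project-and-average method improves it. The non-convex trade-off $T^{-(1-\alpha)/4}$ can be improved at most to $T^{-(1-\alpha)/2}$ within the class. Algorithm 1 attains that limit with exact oracles. We do not determine the optimal non-convex rate with noisy oracles.

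## 7 CONCLUSION

With exact oracles, projected local steps and averaging have optimal worst-case rate $K^{-1/2}$ for both convex and non-convex losses. The obstruction comes from the constraint, and neither reweighting nor additional local work removes it. For convex losses it occurs on high-dimensional $\ell_q$ balls for all $q\ne2$, and it is absent on Euclidean balls. Faster worst-case rates on general model sets require changing the model update itself.

## A PREREQUISITES TO PROOFS

**Projection.** If $z'$ is the projection of $\tilde z$ onto a closed convex set, then every $v$ in that set satisfies

$$\langle\tilde z-z',v-z'\rangle\le0. \tag{9}$$

**Invariance.** By definition, a convex set that contains $\mathcal A$ and is closed under the local steps of area $e$ contains $\mathrm{Loc}_e(\mathcal A)$.

**Dissimilarity.** For $p\in\mathcal P$, Assumption 3 and Jensen's inequality show that $f_e-F(\cdot,p)$ is $\sqrt\Psi$-Lipschitz. Taking the minimum over $p$ shows that $f_e-\Phi$ is $\sqrt\Psi$-Lipschitz.

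**Moreau envelope.** The function $\Phi+\frac L2\|\cdot\|^2$ is convex on $\mathcal W$. Hence, for $L'\ge L$, the function $\Phi+L'\|\cdot-w\|^2$ has a unique minimizer $\bar w\in\mathcal W$, and $\nabla\Phi_{1/2L'}(w)=2L'(w-\bar w)$ [3, Lemma 2.2]. For $L'=L$, the minimized function is $L$-strongly convex, so every $w\in\mathcal W$ satisfies

$$\Phi(w)-\Phi(\bar w)\ge\tfrac{3L}2\|w-\bar w\|^2. \tag{10}$$

For a funnel, define $\ell_\pm(y,u)=u\mp sy$. Note that $|\ell_\pm-u|\le sb$ on the funnel.

**Lemma 4 (One Step in a Funnel).** *Let $\mathcal C$ be an $(s,b,U)$-funnel, $z\in\mathcal C$, $\eta\ge0$, and $a\in\mathbb R$. Put $z'=\Pi_{\mathcal C}(z-\eta(\pm g,a))$. Then either $z'$ has $u\ge U$, or*

$$\ell_\pm(z')\ge\ell_\pm(z)+\eta(sg-a).$$

*Proof.* If $z'$ has $u<U$, then $d=(\mp s,1)$ is feasible at $z'$. By (9), $\langle z-\eta(\pm g,a)-z',d\rangle\le0$. This is the claim, because $\ell_\pm=\langle\cdot,d\rangle$. □

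## B PROOF OF LEMMA 1

Drop the round index, and write $w^+=w^{(k+1)}$. Let $z_0=w,\ldots,z_\tau=z_e$ be the iterates of area $e$. Since $\eta\le1/L$, smoothness and (9) give, for all $v\in\mathcal W$,

$$\begin{aligned}
f_e(z_{t+1})&\le f_e(z_t)+\langle\nabla f_e(z_t),z_{t+1}-z_t\rangle+\frac{\|z_{t+1}-z_t\|^2}{2\eta}\\
&\le f_e(z_t)+\langle\nabla f_e(z_t),v-z_t\rangle+\frac{\|z_t-v\|^2-\|z_{t+1}-v\|^2}{2\eta}\\
&\le f_e(v)+\frac\rho2\|z_t-v\|^2+\frac{\|z_t-v\|^2-\|z_{t+1}-v\|^2}{2\eta}.
\end{aligned} \tag{11}$$

Taking $v=z_t$ shows that each step decreases $f_e$ by at least $\|z_{t+1}-z_t\|^2/(2\eta)$. Put $d_e=f_e(w)-f_e(z_e)$. By the Cauchy–Schwarz inequality,

$$\|z_t-w\|^2\le2hd_e\qquad(0\le t\le\tau). \tag{12}$$

Sum (11) over $t$, using $f_e(z_{t+1})\ge f_e(z_e)$ and $\|z_t-v\|^2\le2\|w-v\|^2+4hd_e$. This gives

$$\|z_e-v\|^2\le(1+2\rho h)\|w-v\|^2-2h\big(f_e(z_e)-f_e(v)\big)+4\rho h^2d_e. \tag{13}$$

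Substitute $f_e(z_e)=f_e(w)-d_e$ and average with weights $p_e$. Jensen's inequality, $F(w,p)=\Phi(w)$, and $4\rho h\le1$ yield (6).

Next, since $f_e-\Phi$ is $\sqrt\Psi$-Lipschitz, (12) gives

$$d_e\le\Phi(w)-\Phi(z_e)+\sqrt{2h\Psi d_e}\le\Phi(w)-\Phi(z_e)+\frac{d_e}4+2h\Psi.$$

Convexity of $\Phi+\frac\rho2\|\cdot-w\|^2$ and (12) also give

$$\Phi(w^+)\le\sum_ep_e\Phi(z_e)+\rho hD\le\sum_ep_e\Phi(z_e)+\frac D4.$$

Together these imply $D\le\Phi(w)-\Phi(w^+)+D/2+2h\Psi$, which is (7). □

## C PROOFS OF LEMMA 2 AND THEOREM 1

**Proof of Lemma 2.** The claim on $u$ holds for $k=0$. Assume it for $k$. Then $\mathcal A_k$ lies in each of the convex sets

$$\mathcal S_\pm=\{z\in\mathcal C:\ell_\pm(z)\ge U-2sbk-sb\}.$$

Apply Lemma 4 with $a=sg$. A local step of area $\pm$ either does not decrease $\ell_\pm$, or ends at a point with $u\ge U$. In the latter case $\ell_\pm\ge U-sb$. Thus $\mathcal S_\pm$ is closed under these steps and contains $\mathrm{Loc}_\pm(\mathcal A_k)$.

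Both sets satisfy $u\ge U-2sb(k+1)$, and so does the convex hull of their union. This completes the induction. Finally, the uniform weights give $\Phi\ge sgu$, while $\Phi(0,0)=0$. □

**Proof of Theorem 1(a).** Use $\mathcal T_{s,U}$ with

$$s=\frac1{2\sqrt K},\qquad U=\frac R{\sqrt{1+s^2}},\qquad g=\frac{\sqrt\Psi}2.$$

Since $s\le1/2$, its diameter is $R$. Also $\|\nabla f_+-\nabla f_-\|^2=\Psi$. We have $2sbK=2s^2UK=U/2$, so Lemma 2 bounds the gap from below by

$$\frac{sgU}2=\frac{R\sqrt{\Psi/K}}{8\sqrt{1+s^2}}\ge\frac R9\sqrt{\frac\Psi K}.\qquad\square$$

**Proof of Theorem 1(b).** Let $w^*$ minimize $\Phi$. In round $0$, inequality (13) with $\rho=0$ gives $f_e(z_e)-f_e(w^*)\le R^2/(2h)$. The Lipschitz bound on $f_e-\Phi$ and convexity of $\Phi$ then give

$$\Phi(w^{(1)})-\Phi^*\le\frac{R^2}{2h}+R\sqrt\Psi.$$

Sum (6) and (7) over $k=1,\ldots,K$. The point $w^{(K+1)}$ is needed only in this analysis. For every $v\in\mathcal W$,

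$$\begin{aligned}
\frac1K\sum_{k=1}^K\big(\Phi(w^{(k)})-F(v,p^{(k)})\big)&\le\frac{R^2}{2hK}+\frac{3(\Phi(w^{(1)})-\Phi^*)}K+6h\Psi\\
&\le\frac{2R^2}{hK}+\frac{3R\sqrt\Psi}K+6h\Psi\le10R\sqrt{\frac\Psi K}.
\end{aligned}$$

Convexity of $\Phi$ and linearity of $F$ in $p$ complete the proof. □

## D PROOFS OF LEMMA 3 AND THEOREM 2

Below, $C$ denotes a universal constant whose value may change, and $\partial_j$ denotes differentiation in $x_j$.

The function $\theta$ is twice continuously differentiable, with $0\le\theta'\le2$ and $|\theta''|\le6$. On $[0,1]$, we have $\theta'(t)=30t^2(1-t)^2$ and $1-\theta(t)=\theta(1-t)\ge(1-t)^3$. Hence $(\theta')^2\le900(1-\theta)$ everywhere.

Put $\theta_j'=\theta'(x_j-1)$, $\pi_j=\prod_{i<j}\theta_i$, and

$$H_j=\sum_{k>j}x_k(1-\theta_k)\prod_{j<i<k}\theta_i.$$

Consider independent trials with success probabilities $\theta_1,\ldots,\theta_n$. Then $\pi_j(1-\theta_j)$ is the probability that the first failure occurs at $j$. These numbers sum to at most one, so $H\in[0,2]$. Likewise $H_j\in[0,2]$. Differentiation gives

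$$\partial_jH=\pi_ja_j,\qquad a_j=1-\theta_j+\theta_j'(H_j-x_j).$$

The quantity $a_j$ depends only on $x_j,\ldots,x_n$. It satisfies $-2x_j\le a_j\le5$ and $a_j^2\le C(1-\theta_j)$. Therefore

$$\partial_u\psi=1+2\theta'(2u)H\in[1,9], \tag{14}$$

$$-\partial_j\psi=4x_j+\big(1-\theta(2u)\big)\pi_ja_j\in[0,13]. \tag{15}$$

**Proof of Lemma 3(a).** First, $\|\nabla H\|^2\le C\sum_j\pi_j(1-\theta_j)\le C$. The diagonal entries of $\nabla^2H$ are

$$\pi_j\big(-2\theta_j'+\theta''(x_j-1)(H_j-x_j)\big),$$

and have absolute value at most $16$. For $i<j$,

$$(\partial_i\partial_jH)^2=\Big(\theta_i'a_j\prod_{l<j,\,l\ne i}\theta_l\Big)^2\le C(1-\theta_i)(1-\theta_j)\prod_{l<j,\,l\ne i}\theta_l.$$

Apart from $C$, the right side is the probability that the first two failures occur at $i$ and $j$. So the off-diagonal part of $\nabla^2H$ has Frobenius norm at most $C$.

Thus $H$, $\nabla H$, and the operator norm of $\nabla^2H$ are bounded independently of $n$. The product rule bounds $\nabla^2\psi$ by a universal $L_0\ge1$. The terms $\pm gy$ are linear and do not affect smoothness. Finally, $\Phi(0)=0$ and $\Phi\ge\psi\ge-8n-2\ge-10n$. □

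**Proof of Lemma 3(b).** Here $U=2$ and $sb=2s^2=1/(4B)$. Suppose that $x_j=\cdots=x_n=0$ on $\mathcal A_k$, where $j<n$. We first show that, for all integers $t\ge0$,

$$u-x_j\ge-\frac t{2B}\qquad\text{on }\mathcal A_{k+t}. \tag{16}$$

This holds for $t=0$. If it holds for $t$, then $\mathcal A_{k+t}$ lies in each of the convex sets

$$\mathcal S_\pm=\Big\{w\in\mathcal W:\ell_\pm(y,u)-x_j\ge-\frac t{2B}-sb\Big\}.$$

Consider a local step of area $\pm$ from $\mathcal S_\pm$. The projection acts separately on the triangle and the cube. By (15), $x_j$ increases by at most $13\eta$. By Lemma 4 and (14), one of two cases holds:

- The value of $\ell_\pm$ increases by at least $\eta(22-9)=13\eta$. Then $\ell_\pm-x_j$ does not decrease.
- The new point has $u=2$. Then $\ell_\pm-x_j\ge-sb$.

In both cases the new point lies in $\mathcal S_\pm$. So $\mathrm{Loc}_\pm(\mathcal A_{k+t})\subseteq\mathcal S_\pm$. On both sets $u-x_j\ge-t/(2B)-2sb$, which proves (16) for $t+1$.

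By (16), every point of $\mathcal A_{k+B}$ has $u\ge1/2$ or $x_j\le1$. At such a point, $(1-\theta(2u))\pi_i=0$ for every $i>j$. By (15), a local step from it keeps $x_i$ at zero if $x_i$ is zero.

Consequently, for $t<B$, the points of $\mathrm{Loc}_\pm(\mathcal A_{k+t})$ with $x_{j+1}=\cdots=x_n=0$ form a convex set closed under the steps of area $\pm$. Induction on $t$ shows that these coordinates vanish on $\mathcal A_{k+B}$. Starting from $j=1$ and $k=0$, and repeating this argument $n-1$ times, proves the claim. □

**Proof of Lemma 3(c).** We show that every point with $x_n<2$ has a feasible unit direction along which $\Phi$ has derivative at most $-1/2$.

Write $\Phi=m(y)+\psi(u,x)$, where $m(y)=\max_{p\in\mathcal P}(p_+-p_-)gy$. The function $m$ is nonnegative and positively homogeneous.

If $u>0$, move $(y,u)$ along $-(y,u)$. This vector has length at most $2u$, and the derivative along it is $-m(y)-u\,\partial_u\psi\le-u$.

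If $u=0$, let $j$ be the first index with $x_j<2$, and increase $x_j$. Here $\pi_j=1$, so $-\partial_j\psi=4x_j+a_j$. For $x_j\le1$ we have $a_j=1$. For $x_j>1$ we have $4x_j+a_j\ge2x_j$. In both cases the derivative is at most $-1$.

Now let $w$ have $x_n=0$, and let $\bar w$ minimize $\Phi+L'\|\cdot-w\|^2$. If $\bar w$ has $x_n=2$, then $2L'\|w-\bar w\|\ge4$. Otherwise, optimality of $\bar w$ along the direction just found gives $2L'\|w-\bar w\|\ge1/2$. □

**Proof of Theorem 2(a).** Let $\epsilon^2=c_0M$ for a sufficiently small universal $c_0>0$. Set

$$B=\Big\lfloor\frac\Psi{15488\,\epsilon^2}\Big\rfloor,\qquad n=\Big\lfloor\frac{L\Delta}{10L_0\epsilon^2}\Big\rfloor,\qquad\delta=\frac{L_0\epsilon}L.$$

Since $M\le\min\{\Psi,L\Delta\}$, we have $B\ge1$ and $n\ge2$. Since $M^2\le\Psi L\Delta/K$, we also have

$$(n-1)B\ge\frac{L\Delta}{30L_0\epsilon^2}\cdot\frac\Psi{30976\,\epsilon^2}\ge K.$$

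Use the losses $\epsilon\delta f_\pm(w/\delta)$ on $\delta\mathcal W$. They are $L$-smooth. Their gradients differ by a vector of squared norm $4g^2\epsilon^2=15488B\epsilon^2\le\Psi$. The initial gap is at most $10n\epsilon\delta\le\Delta$.

The diameter is $O(\delta\sqrt n)=O(\sqrt{\Delta/L})$. By (14) and (15), the gradients have norm $O(\epsilon g+\epsilon\sqrt n)=O(\sqrt\Psi+\sqrt{L\Delta})$. Since $gb=44$, the loss values have size $O(n\epsilon\delta)=O(\Delta)$.

All step sizes are allowed, so the reachable sets scale by $\delta$. The new envelope is $\epsilon\delta\,\Phi_{1/2L_0}(w/\delta)$. By Lemma 3, its gradient has norm at least $\epsilon/2$ on the $K$-round reachable set. Take $c=c_0/4$. □

**Proof of Theorem 2(b).** By (10), the initial model satisfies $\|\nabla\Phi_{1/2L}(w^{(0)})\|^2\le\frac83L\Delta$.

Suppose first that $K\ge L\Delta/\Psi$. Then $Lh\le1/4$ and $M=\min\{L\Delta,\sqrt{\Psi L\Delta/K}\}$. Put $r_k=\|w^{(k)}-\bar w^{(k)}\|$. Applying (6) with $\rho=L$ and $v=\bar w^{(k)}$, and then (10), gives

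$$\Phi_{1/2L}(w^{(k+1)})\le\Phi(v)+L\|w^{(k+1)}-v\|^2\le\Phi_{1/2L}(w^{(k)})-L^2hr_k^2+3LhD_k.$$

By (7), $\sum_{k<K}D_k\le2\Delta+4Kh\Psi$. Also $\Phi^*\le\Phi_{1/2L}\le\Phi$ on $\mathcal W$. Hence

$$\frac1K\sum_{k<K}4L^2r_k^2\le\frac{10\Delta}{hK}+48Lh\Psi=52\sqrt{\frac{\Psi L\Delta}K}.$$

Together with the bound at $w^{(0)}$, this settles the first case.

Suppose now that $K<L\Delta/\Psi$, so that $M=\Psi$. Let one area take steps $z_0,z_1,\ldots$ from $w^{(0)}$ with $\eta=1/L$. All these points lie in $\mathcal A_1$. Since $f_e$ is bounded below, (11) shows that $f_e(z_t)-f_e(z_{t+1})$ and $\|z_{t+1}-z_t\|$ tend to zero.

Put $r_t=\|z_t-\bar z_t\|$. Use (10), the Lipschitz bound on $f_e-\Phi$, and (11) with $v=\bar z_t$ to obtain

$$\tfrac{3L}2r_t^2-\sqrt\Psi\,r_t\le f_e(z_t)-f_e(\bar z_t)\le\tfrac L2r_t^2+o(1).$$

Thus $\limsup_t r_t\le\sqrt\Psi/L$, and $\|\nabla\Phi_{1/2L}(z_t)\|^2\le5\Psi$ for large $t$. □

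## E PROOF OF THEOREM 3

**Part (a), $q<\infty$.** Let $n=\lceil(16K)^{q/|q-2|}\rceil$. Let $\mathcal W\subset\mathbb R^{n+1}$ be the centered $\ell_q$ ball of Euclidean diameter $R$, and consider the plane

$$\mathcal H=\{w:w_2=\cdots=w_{n+1}\}.$$

The ball is invariant under coordinate permutations, and projections are unique. So $\Pi_{\mathcal W}$ maps $\mathcal H$ into itself and agrees there with $\Pi_{\mathcal W\cap\mathcal H}$.

In the orthonormal basis $(1,0,\ldots,0)$, $(0,1,\ldots,1)/\sqrt n$, the semi-axes of $\mathcal W\cap\mathcal H$ have ratio $n^{|1/2-1/q|}$. Call the longer one $a$ and the shorter one $b$. The choice of $n$ gives

$$\frac1{4\sqrt{2K}}\le\frac ba\le\frac1{4\sqrt K}.$$

For $q<2$ we have $R=2a$. For $q>2$ we have $R=2a(1+1/n)^{1/2-1/q}$. In both cases $a\ge R/(2\sqrt2)$.

Place the origin of the $(y,u)$ coordinates at an end of the long axis. The section becomes

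$$\big\{(y,u):0\le u\le2a,\ |y|\le\varphi(u)\big\},\qquad\varphi(u)=b\big(1-|1-u/a|^q\big)^{1/q}.$$

Since $\varphi$ is concave, its slope on any subinterval of $[0,a/2]$ is at least

$$s=\frac{\varphi(a)-\varphi(a/2)}{a/2}=\frac{2\kappa_qb}a,\qquad\kappa_q=1-(1-2^{-q})^{1/q}\in(0,1).$$

The section is therefore an $(s,b,a/2)$-funnel.

Use the funnel instance with $g=\sqrt\Psi/2$, extending the losses to be constant in directions orthogonal to $\mathcal H$. All reachable points lie in $\mathcal H$, and the minimum over $\mathcal W$ is at most the minimum over the section. So Lemma 2 applies. Since $2sbK\le a/4$, the gap on $\mathcal A_K$ is at least

$$\frac{sga}4=\frac{\kappa_qbg}2\ge\frac{\kappa_q}{64}R\sqrt{\frac\Psi K}.$$

**Part (a), $q=\infty$.** By translation and scaling, take $\mathcal W=[0,1]^{2K}$, so $R=\sqrt{2K}$. Let $w^{(0)}=(1,\ldots,1)$ and $f_e(w)=gw_e$ for $e=1,\ldots,2K$, with $g=\sqrt{\Psi/2}$.

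Suppose that $\sum_iw_i\ge2K-k$ on $\mathcal A_k$. The convex set $\{w\in\mathcal W:\sum_{i\ne e}w_i\ge2K-k-1\}$ contains $\mathcal A_k$ and is closed under the steps of area $e$. Hence $\sum_iw_i\ge2K-k-1$ on $\mathcal A_{k+1}$. By induction, the uniform weights give $\Phi\ge g/2=\frac R4\sqrt{\Psi/K}$ on $\mathcal A_K$, while $\Phi^*=0$.

**Part (b).** By translation and scaling, take the unit ball, so $R=2$.

*Choice of a comparison point.* For $\mu>0$, let $v_\mu$ minimize $\Phi+\frac\mu2\|\cdot\|^2$ over $\mathcal W$. By uniqueness and compactness, $v_\mu$ is continuous in $\mu$. Comparison with $0$ gives $\mu\|v_\mu\|\le2G$. So $\mu(1-\|v_\mu\|)$ lies in $[\mu-2G,\mu]$, and it equals $\epsilon$ for some $\mu\in[\epsilon,\epsilon+2G]$.

Fix this $\mu$, and put $v=v_\mu$ and $r=1-\|v\|=\epsilon/\mu$. Strong convexity gives, for all $w\in\mathcal W$,

$$\Phi(w)-\Phi(v)\ge\frac\mu2\|w-v\|^2-\frac\mu2(1-\|v\|^2)\ge\frac\mu2\|w-v\|^2-\epsilon. \tag{17}$$

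In particular, $\Phi(v)\le\Phi^*+\epsilon$.

*One round.* Let $\eta=\min\{1/L,r/\sqrt\Psi\}$. From the current model $w$, define

$$z_e=\Pi_{\mathcal W}(w-\eta\nabla f_e(w)),\qquad m_e(z)=f_e(w)+\langle\nabla f_e(w),z-w\rangle,$$

and write $m=(m_e)_e$. By Brouwer's theorem, the continuous map $p\mapsto\Pi_{\mathcal P}\big(p+m(\sum_ep_ez_e)\big)$ has a fixed point $p\in\mathcal P$. Set $w^+=\sum_ep_ez_e$. By (9), $p$ maximizes $\langle\cdot,m(w^+)\rangle$ over $\mathcal P$.

Projection is nonexpansive, so Assumption 3 gives $\|z_e-w^+\|\le\eta\sqrt\Psi\le r$. Hence $v+z_e-w^+\in\mathcal W$. Applying (9) to this point gives

$$\langle w-\eta\nabla f_e(w)-z_e,\ v-w^+\rangle\le0.$$

Average with weights $p_e$ to obtain

$$\langle p,m(w^+)-m(v)\rangle\le\frac{\|w-v\|^2-\|w^+-v\|^2-\|w^+-w\|^2}{2\eta}.$$

Smoothness gives $\Phi(w^+)\le\langle p,m(w^+)\rangle+\frac L2\|w^+-w\|^2$, and convexity gives $\langle p,m(v)\rangle\le\Phi(v)$. Writing $d_k=\|w^{(k)}-v\|^2$, we conclude that

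$$2\eta\big(\Phi(w^{(k)})-\Phi(v)\big)\le d_{k-1}-d_k. \tag{18}$$

*Number of rounds.* Suppose that $\Phi(w^{(k)})-\Phi(v)>\epsilon$ for all $k=1,\ldots,K$. If $\eta=1/L$, then (18) and $d_0\le4$ give $K\le2L/\epsilon$.

Otherwise $\eta\mu=\epsilon/\sqrt\Psi$. Our supposition and (17) give $\Phi(w^{(k)})-\Phi(v)\ge\max\{\epsilon,\mu d_k/4\}$. Thus (18) yields

$$d_{k-1}+4r\ge\Big(1+\frac{\eta\mu}4\Big)(d_k+4r).$$

It follows that $(1+\epsilon/(4\sqrt\Psi))^K\le1+1/r\le2+2G/\epsilon$. Since $\log(1+t)\ge t/(1+t)$,

$$K\le\Big(1+\frac{4\sqrt\Psi}\epsilon\Big)\log\Big(2+\frac{2G}\epsilon\Big).$$

Both cases contradict the assumption on $K$. So some iterate has $\Phi(w^{(k)})\le\Phi(v)+\epsilon\le\Phi^*+2\epsilon$. □

## F PROOF OF THEOREM 4

We follow the stochastic saddle-point argument of [16], tracking the mean squared distance of the individual clients to a comparison point. Let $\mathbb E_k$ denote expectation given the history before round $k$.

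Suppose that round $k$ produces a random affine function $\Lambda_k$ on a set of diameter $R'$, whose slope has second moment at most $\Gamma^2$. Then

$$\mathbb E\sup_v\sum_{k<K}\big((\mathbb E_k\Lambda_k)(v)-\Lambda_k(v)\big)\le R'\Gamma\sqrt K. \tag{19}$$

Indeed, the sum has mean zero at any fixed point. Its slope is a sum of martingale differences, with second moment at most $K\Gamma^2$.

**Model updates.** In round $k$, let $z_{n,t}$ and $g_{n,t}$ be the model and stochastic gradient of sampled client $n$ at local step $t$. Let $m$ be the number of sampled clients, counted with multiplicity. Projection is nonexpansive and norms are convex. By induction on $t$, every client model, edge model, and checkpoint of the round has expected distance at most $hG$ from $w^{(k)}$. This remains true given the sampled edges.

Define

$$\Lambda_k(v)=\frac{\eta_w}m\sum_{n,t}\langle g_{n,t},z_{n,t}-v\rangle.$$

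Neither projection nor averaging increases the clients' mean squared distance to $v\in\mathcal W$. Therefore

$$2\Lambda_k(v)\le\|w^{(k)}-v\|^2-\|w^{(k+1)}-v\|^2+\frac{\eta_w^2}m\sum_{n,t}\|g_{n,t}\|^2.$$

The last term has expectation at most $h^2G^2$, and so does the squared slope of $\Lambda_k$. The losses are convex and $G$-Lipschitz, and the edges are drawn from $p^{(k)}$. Hence

$$(\mathbb E_k\Lambda_k)(v)\ge h\big(F(w^{(k)},p^{(k)})-F(v,p^{(k)})\big)-h^2G^2.$$

Summing and using (19) gives

$$\mathbb E\sup_{v\in\mathcal W}\frac1K\sum_{k<K}\big(F(w^{(k)},p^{(k)})-F(v,p^{(k)})\big)\le\frac{R^2}{2hK}+\frac32hG^2+\frac{RG}{\sqrt K}. \tag{20}$$

**Weight updates.** If $R_{\mathcal P}=0$, the left side of (21) below is zero. Otherwise, let $\hat f_k$ be the loss estimate, so that $p^{(k+1)}=\Pi_{\mathcal P}(p^{(k)}+\gamma\hat f_k)$. For $p\in\mathcal P$,

$$2\gamma\langle\hat f_k,p-p^{(k)}\rangle\le\|p^{(k)}-p\|^2-\|p^{(k+1)}-p\|^2+\gamma^2\|\hat f_k\|^2.$$

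The bound on the distance to the checkpoint gives

$$\langle\mathbb E_k\hat f_k,p-p^{(k)}\rangle\ge F(w^{(k)},p)-F(w^{(k)},p^{(k)})-2hG^2.$$

Using (19) again,

$$\mathbb E\sup_{p\in\mathcal P}\frac1K\sum_{k<K}\big(F(w^{(k)},p)-F(w^{(k)},p^{(k)})\big)\le\frac{R_{\mathcal P}^2}{2\gamma K}+\frac{\gamma V^2}2+2hG^2+\frac{R_{\mathcal P}V}{\sqrt K}. \tag{21}$$

The sum of (20) and (21) bounds the expected duality gap of $(\frac1K\sum_{k<K}w^{(k)},\hat p)$. Replacing the first component by $\hat w$ adds at most $hG^2$. Substituting the stated $h$ and $\gamma$ gives $(4RG+2R_{\mathcal P}V)/\sqrt K$. □
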